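\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Error}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\View}{\mathrm{View}}

\title{The Limits of Poisoning Defenses under Shuffle-DP:\\ A Threshold at $\log^3 n$ Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang et al.\ recently showed how to defend shuffle-DP protocols for union-preserving queries against polylogarithmically many poisoning users. They asked whether joins and projections can be defended too. We show that in the worst case they cannot, and we find the number of attackers at which defense becomes impossible. Consider any query that groups tuples by key and sums a fixed bounded-sensitivity function over the groups. If it is not union-preserving, then $O(\log^3 n)$ attackers among $n$ users force error $\Omega(n)$ on every one-round protocol, whatever its communication and its number of shufflers. The attackers only rerun their own randomizers. The threshold is tight: against $o(\log^3 n)$ attackers, we give a protocol with error $o(n)$. For $k$ attackers with $C\log n\le k\le\log^3 n$, the optimal error is $\Theta(n\sqrt{k/\log^3 n})$ for anonymized histograms and $n\exp(-\Theta(\sqrt{\log^3 n/k}))$ for distinct counting. Joins and projections become defensible again if accuracy is required only when key frequencies are bounded by a constant.
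\end{abstract}

\section{Introduction}

\emph{Differential privacy} (DP)~\cite{dmns} limits what an analysis reveals about one person. Its cost depends on whom the users trust. Take the number of distinct items held by $n$ users. Under \emph{central-DP}, a trusted curator releases it with error $O(1)$. Under non-interactive \emph{local-DP}, where nobody is trusted, the error is $\Omega(n)$~\cite{chen}.

\emph{Shuffle-DP}~\cite{prochlo,csuzz} asks users to trust only an anonymous channel. It counts distinct items with error $\tilde O(\sqrt n)$ even when privacy must survive many dropouts~\cite{balcer,chen}. If all users are honest and communication is unrestricted, it can emulate any central-DP mechanism~\cite{begi}.

\subsection{Poisoning Attack}

Anonymity also protects a user who floods the channel with forged messages. Wang et al.~\cite{wang} gave the first general defense against this attack. They arrange shufflers in a tree, compare each node's answer with the sum of its children's answers, and rebuild the nodes that disagree. Against polylogarithmically many attackers, the error grows by a polylogarithmic factor.

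Both the comparison and the rebuilding need the query to be \emph{union-preserving}, that is, $Q(D_1\uplus D_2)=Q(D_1)+Q(D_2)$. This excludes join and projection, and the first open question of~\cite{wang} is whether such queries can be supported. In view of~\cite{begi}, the restriction could well have been an artifact of the tree.

\medskip\noindent\textbf{Problem Statement.}
\emph{Can any shuffle-DP protocol defend queries that are not union-preserving, and if so, against how many attackers?}

\subsection{Our Results}

Let $k$ be the number of attackers. The answer is governed by
\[
\kappa=\sqrt{k/\ln^3 n}.
\]
Each user holds a key and a value. A \emph{grouped query} sums a function of bounded sensitivity over the groups of tuples that share a key. Distinct counts, intersections and truncated joins are examples. Table~\ref{tab} compares our bounds with earlier ones. Our contributions are as follows.

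\begin{itemize}
\item \textbf{Union preservation is necessary.} Every fixed grouped query that is not union-preserving has optimal error $\Omega(n)$ once $k\ge C\log^3 n$, and $o(n)$ when $k=o(\log^3 n)$ (Corollary~\ref{cor:dich}). Thus~\cite{wang} covers exactly the grouped queries that can be defended against every polylogarithmic number of attackers. This follows from a more general bound for all queries invariant under renaming keys (Theorem~\ref{thm:blind}).

\item \textbf{Optimal error up to the threshold.} For $k\ge C\log n$, we determine the optimal error for anonymized histograms up to a constant factor, and for distinct counting up to a constant in the exponent (Theorems~\ref{thm:lower} and~\ref{thm:upper}). In particular, distinct counting has error at most $n^{1/2+o(1)}$ when $k=o(\log n)$, and at least $n^{1-o(1)}$ when $k=\omega(\log n)$.

\item \textbf{A defense under frequency bounds.} If accuracy is required only when each key occurs $O(1)$ times, every grouped query can be answered with error $\sqrt n\cdot\mathrm{poly}(k,\log n)$. Privacy still holds on all datasets (Theorem~\ref{thm:upper}).
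\end{itemize}

The main step in the lower bounds is Lemma~\ref{lem:hide}. Privacy prevents the analyzer from telling whether a copy of a key came from an honest user or an attacker, even if it learns who the attackers are. We show that it then learns only the first $O(\log n)$ moments of small key frequencies.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Query & Setting & Error & Source\\
\midrule
Bit counting & $k$ attackers & $\mathrm{poly}(k,\log n)$ & \cite{wang}\\
\midrule
Distinct count & all users honest & $O(1)$ & \cite{begi}\\
 & privacy under many dropouts & $\tilde\Theta(\sqrt n)$ & \cite{balcer}\\
 & $k\ge C\log n$ attackers & $\Theta(n)\,e^{-\Theta(1/\kappa)}$ & this paper\\
\midrule
Anonymized histogram & all users honest & $\tilde O(\sqrt n)$ & \cite{gkkm}\\
 & $k\ge C\log n$ attackers & $\Theta(n\min\{\kappa,1\})$ & this paper\\
\midrule
Grouped and not & $k=o(\log^3n)$ attackers & $o(n)$ & this paper\\
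union-preserving & $k\ge C\log^3 n$ attackers & $\Theta(n)$ & this paper\\
\bottomrule
\end{tabular}
\caption{Error under one-round shuffle-DP, for constant $\eps$, $\delta=n^{-2}$ and $n$ possible keys.}
\label{tab}
\end{table}

\subsection{Related Work}

Cheu, Smith and Ullman~\cite{csu} proved that local-DP protocols are inherently manipulable. Under shuffle-DP, defenses other than~\cite{wang} treat frequency and distribution estimation. They limit the number of messages per user~\cite{cz,li} or give the shuffler extra duties~\cite{mse}. Known lower bounds for multi-message protocols typically restrict communication~\cite{chen} or demand privacy when a constant fraction of users drop out~\cite{balcer,cu}. Ours need neither assumption.

The closest lower bounds are those of Chen et al.~\cite{chen} for distinct counting in the local and single-message models. Like them, we use moment matching from distribution estimation~\cite{vv,wy} and hide the hard instance among extra inputs. Their argument uses the privacy of an individual randomizer, which a general protocol does not have. We replace it with a planting argument, in the spirit of the second-moment proof of the spread lemma~\cite{mnsz}. Lemma~\ref{lem:spread} adapts the link between DP and Santha--Vazirani sources found by McGregor et al.~\cite{mmprtv}.

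Our protocol uses secure summation~\cite{ikos} with distributed noise~\cite{bbgn}. Inverting discrete Laplace noise to estimate anonymized histograms is due to Ghazi et al.~\cite{gkkm}. Exact inversion costs a factor $2^{O(k)}$ here, so we combine it with a smooth approximation of the query.

\section{Preliminary}

\subsection{Notation}

User $i$ holds a tuple $x_i\in\mathcal X=[n]\times[m]$, consisting of a key and a value. Throughout, $\eps>0$ and $m$ are constants, $n$ is sufficiently large, and
\[
1\le k\le n^{0.1},\qquad 0<\delta\le 1/(nk).
\]
Hidden constants may depend on $\eps$ and $m$. We write $|\cdot|$ for the $\ell_1$ norm and $\N=\{0,1,\dots\}$.

For a multiset $D$ of tuples, $D_a\in\N^m$ lists how often each value occurs with key $a$. The \emph{frequency} of $a$ is $|D_a|$. With $\pi$ ranging over permutations of the keys, define
\[
\dis(D,D')=\min_{\pi}\sum_{a}|D_a-D'_{\pi(a)}|.
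\]
A query $Q$ with answers in a metric space $(\mathcal Y,\mathsf d)$ is \emph{key-symmetric} if $\mathsf d(Q(D),Q(D'))\le\dis(D,D')$. This says that $Q$ ignores the names of keys and has sensitivity one. The most informative such query is $Q_{\rm anon}$, which returns $D$ up to renaming keys, with error measured by $\dis$. For $m=1$ it is the anonymized histogram with $\ell_1$ error.

A \emph{grouped query} is $Q_q(D)=\sum_a q(D_a)$, where $q:\N^m\to\R$ satisfies $q(0)=0$ and $|q(c)-q(c')|\le|c-c'|$. It is key-symmetric. It is union-preserving exactly when $q$ is linear. We write $Q_{\rm dist}$ for the number of keys of positive frequency and $Q_{\rm odd}$ for the number of keys of odd frequency.

\subsection{Shuffle-DP}

A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(x)\in Y]\le e^\eps\Pr[\mathcal M(x')\in Y]+\delta$ for all events $Y$ and all $x,x'\in\mathcal X^n$ that differ in one entry.

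We use the multiple-shuffler model of~\cite{wang}. A setup string $\omega$ is drawn independently of the data and is known to the analyzer. Each shuffler accepts any number of messages from a specified set of users. In~\cite{wang} these sets are enforced by secret identifiers that the analyzer hands out, which we regard as part of $\omega$. User $i$ runs a randomizer $\mathcal R_i$ on $x_i$, using its part of $\omega$ and fresh private coins, and sends the resulting messages. The analyzer's \emph{view} consists of $\omega$ and the multiset of messages at each shuffler. For simplicity all these spaces are countable.

A protocol is \emph{private} if the view is $(\eps,\delta)$-DP when all users are honest. It is \emph{robustly private} if this remains true when the messages of any set of at most $k$ users are omitted. The second notion covers attackers who withhold noise or collude with the analyzer.

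\subsection{Poisoning Attacks}

Up to $k$ corrupted users send arbitrary messages to the shufflers they may access. A protocol has \emph{error $\alpha$} for $Q$ if, for every dataset and every such attack, its output is within $\alpha$ of $Q(D)$ with probability at least $2/3$. Let $\Err(Q,k)$ be the infimum of the achievable errors. Our lower bounds hold for all private protocols and our protocols are robustly private, so every result holds under either notion.

\subsection{Known Tools}

\begin{lemma}[Secure summation~\cite{ikos}; see also~\cite{bbgn}]\label{lem:ikos}
Suppose that each of at most $n$ users splits an element of $\Z/n^3\Z$ into $C\log(n/\delta')$ uniformly random additive shares, for a suitable absolute constant $C$. The shuffled shares can be simulated from the sum of the inputs up to total variation distance $\delta'$.
\end{lemma}

\begin{lemma}[Polynomial inequalities]\label{lem:poly}
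Let $P$ be a real polynomial of degree at most $r$, and let $\lambda\ge r$ be an integer.
\begin{itemize}
\item (Coppersmith--Rivlin~\cite{cr}.) If $|P|\le1$ on $\{0,\dots,\lambda\}$, then $|P|\le\beta_0e^{\beta_1r^2/\lambda}$ on $[0,\lambda]$, where $\beta_0,\beta_1$ are absolute constants.
\item (V.~A.~Markov; see~\cite{rivlin}.) For $j\ge1$, $\max_{[0,\lambda]}|P^{(j)}|\le\frac{(2r^2/\lambda)^j}{j!}\max_{[0,\lambda]}|P|$.
\end{itemize}
\end{lemma}

\section{A Straw-man Solution}\label{sec:straw}

For every set $T$ of $2k$ users, run a separate protocol on shufflers that $T$ cannot access, and call its answer $y_T$. Whenever $T$ contains all the attackers, $y_T$ is unaffected by them. The analyzer does not know which sets these are, but it does not need to.

\begin{lemma}[Recovery]\label{lem:decode}
Suppose that for some $T_0$ with $|T_0|\le k$, every $y_T$ with $T\supseteq T_0$ is within $\alpha$ of $y$. Choose a set $T_1$ of size $k$ that minimizes the diameter of $\{y_T:T\supseteq T_1\}$. Then every member of this collection is within $3\alpha$ of $y$.
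\end{lemma}
\begin{proof}
A $k$-set containing $T_0$ gives diameter at most $2\alpha$, so $T_1$ does too. Some $T$ contains $T_0\cup T_1$, and its answer is within $\alpha$ of $y$.
\end{proof}

This works for any query, but it divides the privacy budget among $\binom n{2k}$ runs and so destroys utility. The runs must share their noise. Section~\ref{sec:lower} limits what this or any other method can achieve, and Section~\ref{sec:upper} reaches that limit.

\section{Lower Bounds}\label{sec:lower}

We describe the attack in Section~\ref{sec:attack}, show what it hides in Section~\ref{sec:hide}, and build hard datasets in Section~\ref{sec:hard}. Fix any private protocol.

\subsection{The Replay Attack}\label{sec:attack}

Fix a set $Z\subset\mathcal X$ and a filler tuple $\bot\in\mathcal X\setminus Z$. Let $\rho$ be the following distribution on subsets of $Z\cup\{\bot\}$: with probability $1/2$ take the empty set, and otherwise take a uniformly random subset.

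\paragraph{Attacker.} A corrupted user holds $\bot$ and draws $J\sim\rho$. It runs its own randomizer on $\bot$, runs it once more on each element of $J$ with fresh coins, and sends all the messages.

\medskip
Call the multiset of inputs on which a user runs its randomizer its \emph{script}. For a multiset $S$ of tuples, define $\View(S)$ by the following experiment. Draw $N\sim\mathrm{Poisson}(k/2)$. Take $N$ independent attacker scripts $\{\bot\}\uplus J$, one singleton script for each element of $S$, and enough scripts $\{\bot\}$ to make $n$ in total. Assign them to the users by a uniformly random permutation and output the view. If $N+|S|>n$, output a failure symbol.

Set
\[
r=\lceil2\ln n\rceil,\qquad L=10^{-3}e^{-\eps}\sqrt{kr},\qquad\text{so that}\quad r^2/L=\Theta(1/\kappa).
\]
Positive integers $(b,\lambda)$ are \emph{admissible} if $\lambda\ge6r$ and $b\lambda\le L$. In that case $b^2\lambda^2\le10^{-6}k\lambda$, so $b\lambda\le10^{-6}k$. Two distributions on count vectors are \emph{matched} if every polynomial of total degree at most $r$ has the same expectation under both. We identify count vectors with multisets.

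\subsection{The Attack Hides Matched Distributions}\label{sec:hide}

The next lemma is the only place where privacy is used.

\begin{lemma}\label{lem:spread}
Let $s_1,\dots,s_N$ be independent Bernoulli variables of mean $p'\le1/3$. Suppose that a random variable $V$ satisfies
\[
\Pr[V\in Y\mid s_{<i},s_i=1]\le e^\eps\Pr[V\in Y\mid s_{<i},s_i=0]+\delta
\]
for all $i$, $s_{<i}$ and $Y$. Then there is an event $G_2$, determined by $(s,V)$ and of probability at least $1-2Np'\delta$, such that
\[
\E\Big[\mathbf 1_{G_2}\prod_{i\in I}s_i\Bigm|V\Big]\le(3e^\eps p')^{|I|}\qquad\text{for all }I\subseteq[N].
\]
\end{lemma}
\begin{proof}
Let $\pi_i=\Pr[s_i=1\mid V,s_{<i}]$. Let $G_2$ be the event that $\pi_i\le3e^\eps p'$ for every $i$ with $s_i=1$. Then $\mathbf 1_{G_2}\prod_{I}s_i\le\prod_I s_i\mathbf 1[\pi_i\le3e^\eps p']$. Taking conditional expectations from the largest index downward gives the stated inequality.

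Now fix $i$ and $s_{<i}$. Let $Y$ be the set of values of $V$ with $\pi_i>3e^\eps p'$, and let $P_0,P_1$ be its probabilities given $s_i=0$ and $s_i=1$. Bayes' rule gives $p'P_1\ge3e^\eps p'(1-p')P_0$, so $e^\eps P_0\le P_1/2$. The hypothesis then gives $P_1\le2\delta$. Thus index $i$ violates $G_2$ with probability at most $2p'\delta$.
\end{proof}

\begin{lemma}[Hiding]\label{lem:hide}
Let $(b,\lambda)$ be admissible, let $B\subseteq Z$ have at most $b$ elements, and let $|S|\le n-2k$. Let $\mu_0,\mu_1$ be matched distributions on $\{0,\dots,\lambda\}^B$. Then the laws of $\View(S\uplus c)$ for $c\sim\mu_0$ and for $c\sim\mu_1$ are within total variation distance $1/(100n)$.
\end{lemma}
\begin{proof}
We may assume $|B|=b$. We rewrite the experiment as an honest execution that does not depend on $c$, followed by extra runs that do.

\emph{Step 1: label the attackers.} For $z\in B$, let $\rho_z$ be uniform on the subsets that contain $z$ but not $\bot$. Let $\rho_z'$ be uniform on those that contain $\bot$ but not $z$. Let $\rho_\emptyset$ be the point mass at $\emptyset$. Their densities with respect to $\rho$ are at most $8$, $8$ and $2$. Observe that
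\begin{equation}\label{eq:swap}
\{\bot\}\uplus J\ \text{ with }J\sim\rho_z\qquad\text{and}\qquad\{z\}\uplus J'\ \text{ with }J'\sim\rho'_z
\end{equation}
have the same law. Put $p=4\lambda/k$, so that $bp\le4\cdot10^{-6}$, and define $\rho_*$ by
\[
\rho=(1-2bp)\rho_*+p\sum_{z\in B}(\rho_z+\rho_\emptyset).
\]
The density of $\rho_*$ with respect to $\rho$ is within $10bp$ of $1$, so $\rho_*$ is a probability distribution.

Each attacker can therefore draw $J$ by first drawing a label. For each $z$, it is a \emph{$z$-holder} with probability $p$ and a \emph{$z$-reserve} with probability $p$. Otherwise it is \emph{plain}. It then draws $J$ from $\rho_z$, $\rho_\emptyset$ or $\rho_*$, respectively. Let $G_1$ be the event that $N\le k$ and each of the $2b$ non-plain labels occurs at least $\lambda$ times. Each such label occurs $\mathrm{Poisson}(2\lambda)$ times, so
\[
\Pr[\neg G_1]\le e^{-k/6}+2be^{-\lambda/4}=O(n^{-2}).
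\]

\emph{Step 2: plant $c$.} On $G_1$, start from the experiment $\View(S)$. For each $z$, choose $c_z$ of the $z$-holders and $c_z$ of the $z$-reserves, uniformly and independently, and call them \emph{switched}. Give each of the $N$ labeled users a virtual input and an independently drawn \emph{mark} $M_i$ according to this table.
\begin{center}
\begin{tabular}{lccc}
\toprule
Label & Virtual input & Mark if not switched & Mark if switched\\
\midrule
$z$-holder & $z$ & $\rho'_z$ & $\rho_\emptyset$\\
$z$-reserve & $\bot$ & $\rho_\emptyset$ & $\rho_z$\\
plain & $\bot$ & $\rho_*$ & \\
\bottomrule
\end{tabular}
\end{center}
The user's script is its virtual input together with its mark. By~\eqref{eq:swap}, with no switching this is the original experiment. Switching keeps the number of scripts drawn from the law~\eqref{eq:swap} unchanged, and replaces $c_z$ scripts $\{\bot\}$ by $\{z\}$. Scripts are assigned by a uniform permutation, so on $G_1$ the resulting view has exactly the law of $\View(S\uplus c)$.

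Condition on $N\le k$ and on the permutation. Let $V$ be the view of an honest execution in which labeled users hold their virtual inputs and the other users hold their assigned inputs. The joint law of $V$ and the labels does not depend on $c$. The attacked view is obtained from $V$ by adding fresh runs on the marks. Since $V$ includes $\omega$, this is a randomized function of $(V,M)$, where $M=(M_1,\dots,M_N)$. It suffices to compare the laws of $(V,M)$.

\emph{Step 3: apply privacy.} Let $s_i$ indicate that user $i$ is not plain. The labels are independent, and changing one label changes at most one virtual input. Hence Lemma~\ref{lem:spread} applies with $p'=2bp$. It gives an event $G_2$ with $\Pr[\neg G_2]\le16b\lambda\delta\le16\cdot10^{-6}/n$. Put $G=G_1\cap G_2$. This event is independent of $c$.

\emph{Step 4: expand the likelihood.} Given the labels and the switched users, write $1+f_i$ for the density of $M_i$ with respect to $\rho$. Then $f_i$ has mean zero under $\rho$, and $|f_i|\le7s_i+10bp$. For $\sigma\in\{0,1\}$ and $I\subseteq[N]$, define
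\[
\Phi_{\sigma,I}(V;J_1,\dots,J_N)=\E\Big[\mathbf 1_G\prod_{i\in I}f_i(J_i)\Bigm|V\Big],
\]
where the expectation is over the labels, $c\sim\mu_\sigma$ and the switching. Given $V$, the law of $M$ restricted to $G$ has density $\sum_I\Phi_{\sigma,I}$ with respect to $\rho^N$.

Fix labels in $G_1$ and the arguments $J_i$. Then $\prod_{i\in I}f_i(J_i)$ is multilinear in the switching indicators of the users in $I$. In a label class of size $h$ belonging to $z$, any $j$ given users are all switched with probability
\[
\frac{c_z(c_z-1)\cdots(c_z-j+1)}{h(h-1)\cdots(h-j+1)},
\]
and different classes are independent given $c$. The average over the switching is therefore a polynomial in $c$ of degree at most $|I|$. Since $\mu_0$ and $\mu_1$ are matched, $\Phi_{0,I}=\Phi_{1,I}$ whenever $|I|\le r$.

For fixed $V$, the function $\Phi_{\sigma,I}$ depends only on the coordinates in $I$ and has mean zero in each of them. So these functions are orthogonal in $L^2(\rho^N)$. Expanding $\prod_I(7s_i+10bp)$ and using Lemma~\ref{lem:spread} gives $|\Phi_{\sigma,I}|\le(52e^\eps bp)^{|I|}$. Admissibility gives $(52e^\eps bp)^2\le0.044\,r/k$. Therefore
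\[
\Big\|\sum_{|I|>r}\Phi_{\sigma,I}\Big\|_{L^2(\rho^N)}^2\le\sum_{j>r}\Big(\frac{ek}{j}\cdot\frac{0.044\,r}{k}\Big)^j\le\sum_{j>r}e^{-2j}\le e^{-2r}.
\]
The $L^1$ norm is at most the $L^2$ norm. Averaging over $V$, $N$ and the permutation, the total variation distance is at most $O(n^{-2})+16\cdot10^{-6}/n+e^{-r}\le1/(100n)$.
\end{proof}

The attack depends on $Z$ but not on $B$. The same few attackers can therefore hide many blocks at once.

\begin{lemma}\label{lem:hybrid}
Let $(b,\lambda)$ be admissible. Take $d\le n$ disjoint blocks $B_j\subseteq\mathcal X\setminus\{\bot\}$ of size at most $b$, with matched distributions $\mu_{j,0},\mu_{j,1}$ on $\{0,\dots,\lambda\}^{B_j}$. Let $S_\sigma$ be the union of independent samples from $\mu_{1,\sigma},\dots,\mu_{d,\sigma}$, and suppose that $\E|S_\sigma|\le n-n^{0.9}$. Let $D^{(\sigma)}$ be $S_\sigma$ padded with $\bot$, or truncated, to size $n$.

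If $\mathcal Y_0,\mathcal Y_1\subseteq\mathcal Y$ are at distance at least $\Gamma$ and $\Pr[Q(D^{(\sigma)})\in\mathcal Y_\sigma]\ge7/8$ for both $\sigma$, then $\Err(Q,k)\ge\Gamma/2$.
\end{lemma}
\begin{proof}
Use the attack with $Z=\bigcup_jB_j$, and change the blocks from $\sigma=0$ to $\sigma=1$ one at a time. Matched distributions have equal expected size, and each block contributes at most $k\le n^{0.1}$ tuples. By Hoeffding's inequality, at each step the other blocks contain at most $n-2k$ tuples, except with probability $e^{-\sqrt n}$. The same bound shows that truncation is negligible. By Lemma~\ref{lem:hide}, $\View(S_0)$ and $\View(S_1)$ are within total variation distance $0.01+o(1)$.

Suppose that the error is $\alpha<\Gamma/2$. With probability $1-o(1)$ there are at most $k$ attackers. So the output is within $\alpha$ of $\mathcal Y_0$ with probability at least $\frac23-\frac18-o(1)$ when $\sigma=0$, and at most $\frac13+\frac18+o(1)$ when $\sigma=1$. The gap is $\frac1{12}-o(1)$, a contradiction.
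\end{proof}

\subsection{Hard Datasets}\label{sec:hard}

Write $\Delta P(t)=P(t+1)-P(t)$. All our matched distributions come from the following lemma.

\begin{lemma}\label{lem:weights}
Let $\lambda'\ge r$ and $1\le j\le\lambda'$ be integers, and put $\Lambda=r^2/\lambda'$. There are real weights $w_0,\dots,w_{\lambda'}$ such that every polynomial $P$ of degree at most $r$ satisfies $\Delta^jP(0)=\sum_tw_tP(t)$, and
\[
\sum_t|w_t|\le\beta_0e^{\beta_1\Lambda}(2\Lambda)^j/j!.
\]
\end{lemma}
\begin{proof}
We have $\Delta^jP(0)=P^{(j)}(x)$ for some $x\in[0,j]$. View the polynomials as a subspace of $\R^{\lambda'+1}$ with the maximum norm. By Lemma~\ref{lem:poly}, the functional $P\mapsto\Delta^jP(0)$ has at most the stated norm. Extend it to the whole space by the Hahn--Banach theorem.
\end{proof}

For a dataset $D$, let $D^\circ$ have the same values as $D$ but $n$ different keys. For a key-symmetric query, $Q(D^\circ)$ depends only on the number of occurrences of each value. These counts are union-preserving. The next theorem says that, well above the threshold, a protocol must pay in the worst case for whatever they fail to determine.

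\begin{theorem}\label{thm:blind}
For every key-symmetric query $Q$ and every dataset $D$ whose frequencies are at most $\ell$,
\[
\Err(Q,k)\ge\tfrac12\,\mathsf d\big(Q(D),Q(D^\circ)\big)-O(\ell^3n/\kappa).
\]
The hidden constant depends only on $\eps$.
\end{theorem}
\begin{proof}
Put $\eta=C\ell^3/\kappa$ for a large constant $C$. We prove the bound with loss $50\eta n$. Since $\dis(D,D^\circ)\le2n$, we may assume $\eta\le1/50$. Since $\kappa\le n^{0.05}$, we have $\eta n\ge\max\{\ell,n^{0.9}\}$.

Set $b=\ell^2$, $\lambda=\lfloor L/b\rfloor$ and $\lambda'=\lfloor\lambda/\ell\rfloor$. For large $C$, the pair $(b,\lambda)$ is admissible and $\Lambda=r^2/\lambda'=O(\ell^3/\kappa)$ is at most $1$. Lemma~\ref{lem:weights} with $j=1$ then gives weights with $\sum_t|w_t|\le\eta$.

Keep a collection of groups of $D$ whose total size is between $(1-3\eta)n$ and $(1-2\eta)n$. Give each kept group as many keys of its own as it has tuples, and use a spare key for $\bot$. The group's block consists of these keys paired with the values in the group. It has at most $b$ elements. Define two random count vectors on the block:
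\begin{itemize}
\item $X_0$ gives all tuples of the group the same uniformly random key;
\item $X_1$ assigns the keys to the tuples by a uniformly random bijection.
\end{itemize}
Then $\E X_0=\E X_1$. Let $\mu_\sigma$ be the normalized mixture that gives weight $1$ to $X_\sigma$ and, for $1\le t\le\lambda'$, gives weight $|w_t|/t$ to $tX_\sigma$ if $w_t<0$ and to $tX_{1-\sigma}$ if $w_t>0$. All counts are at most $\ell\lambda'\le\lambda$.

To see that $\mu_0$ and $\mu_1$ are matched, take $P$ of degree at most $r$ with $P(0)=0$. For a fixed vector $u$, apply the weights to the polynomial $t\mapsto P(tu)/t$. This gives
\[
P(u)-\sum_{t\ge1}\frac{w_t}{t}P(tu)=(1+w_0)\,\nabla P(0)\cdot u.
\]
The right side has the same expectation for $u=X_0$ and $u=X_1$. Equate the expectations of the left side and move the terms with $w_t>0$ across. The result is $\E_{\mu_0}P=\E_{\mu_1}P$.

Now use these blocks in Lemma~\ref{lem:hybrid}. The expected total size is at most $(1+\eta)(1-2\eta)n\le n-n^{0.9}$. For a group of size $h$, a sample from $\mu_\sigma$ can be coupled with $X_\sigma$ at expected $\ell_1$ distance at most $\sum_{t\ge1}(|w_t|/t)(t+1)h\le2\eta h$. By Markov's inequality, these distances sum to at most $20\eta n$ with probability at least $0.9$. The discarded groups contain at most $3\eta n$ tuples, so on this event the padding contains at most $23\eta n$.

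Hence $\dis(D^{(0)},D)\le46\eta n$ and $\dis(D^{(1)},D^\circ)\le46\eta n$, each with probability at least $7/8$. Take $\mathcal Y_0$ and $\mathcal Y_1$ to be the balls of radius $46\eta n$ around $Q(D)$ and $Q(D^\circ)$.
\end{proof}

Higher differences give the bounds below the threshold.

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that, for $k\ge C\ln n$:
\begin{itemize}
\item $\Err(Q_{\rm dist},k)\ge\Omega(n)\cdot e^{-O(1/\kappa)}$;
\item $\Err(Q_{\rm anon},k)\ge\Err(Q_{\rm odd},k)\ge\Omega(n\min\{\kappa,1\})$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $b=1$, $\lambda=\lfloor L\rfloor$ and $\lambda'=\lambda-1$. For large $C$, the pair $(b,\lambda)$ is admissible and $\Lambda=r^2/\lambda'=\Theta(1/\kappa)$. Choose $h=\lceil C'(1+\Lambda)\rceil$, where the absolute constant $C'$ is so large that Lemma~\ref{lem:weights} with $j=h-1$ gives $h\sum_t|w_t|\le1/8$. Since $1/\kappa\le(\ln n)/\sqrt C$, a large $C$ also ensures $h\le\frac14\log_2n\le\lambda'$.

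Let $P$ have degree at most $r$, and put $P_0(t)=(P(t+1)-P(0))/(t+1)$. The identity $\binom{h-1}{i}/(i+1)=\binom h{i+1}/h$ gives $\Delta^{h-1}P_0(0)=\Delta^hP(0)/h$. So the signed measure $\nu$ on $\{0,\dots,\lambda\}$ defined by
\[
\sum_c\nu(c)F(c)=\Delta^hF(0)-h\sum_t\frac{w_t}{t+1}\big(F(t+1)-F(0)\big)
\]
annihilates all such $P$. The first term puts mass $(-1)^{h-c}\binom hc$ at $c$. The second has total absolute mass at most $1/4$ and first absolute moment at most $1/8$.

The positive and negative parts of $\nu$ have equal mass, which is within $1/8$ of $2^{h-1}$. Normalize them to obtain matched distributions $\mu_0,\mu_1$. Their common mean is at most $(h2^{h-1}+\frac18)/(2^h-\frac14)\le h$. Their probabilities of $0$ differ by at least $2^{-h}$. Their probabilities of an odd number differ by at least $1/2$.

Use $d=\lfloor n/(2h)\rfloor$ blocks, each a single tuple with its own key, and a spare key for $\bot$. Apart from that key, each of $Q_{\rm dist}$ and $Q_{\rm odd}$ is a sum of $d$ independent indicators. Such a sum is within $2\sqrt d$ of its mean with probability at least $15/16$. Lemma~\ref{lem:hybrid} gives
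\[
\Err(Q_{\rm dist},k)\ge2^{-h-1}d-2\sqrt d-1,\qquad\Err(Q_{\rm odd},k)\ge d/4-2\sqrt d-1.
\]
Since $2^h\le n^{1/4}$, the first terms dominate, and $h=\Theta(1+1/\kappa)$ gives the stated bounds. Finally, an answer to $Q_{\rm anon}$ yields an answer to $Q_{\rm odd}$ with no larger error.
\end{proof}

\section{A Matching Protocol}\label{sec:upper}

We return to the straw-man solution. Section~\ref{sec:hist} releases a noisy histogram of the users outside $T$, for all $T$ at once, on a single privacy budget. Section~\ref{sec:deconv} turns these histograms into answers.

\subsection{Histograms with Shared Noise}\label{sec:hist}

Let $\theta=e^{-\eps/6}$, and let $\mathrm{DLap}$ be the distribution on $\Z$ with mass proportional to $\theta^{|x|}$. A \emph{noise piece} is the difference of two independent negative binomial variables with generating function $((1-\theta)/(1-\theta x))^{1/k}$. The sum of $k$ independent pieces has law $\mathrm{DLap}$.

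Give key $a$ the committee $H_a=\{a+1,\dots,a+2k\}$ of users, with indices modulo $n$. Each user is on $2k$ committees. For a tuple $z$, put $x_{i,z}=\mathbf 1[x_i=z]$.

\paragraph{Randomizer.} For each $z=(a,v)$ and each $i\in\{0,\dots,n\}$, every member of $H_a$ draws an independent noise piece. Let $\zeta_{z,i}$ be the sum of these $2k$ pieces. Each user $i$ also draws $\zeta^{\rm loc}_{z,i}\sim\mathrm{DLap}$. The users release the following sums by Lemma~\ref{lem:ikos}, each through its own shuffler:
\begin{align*}
Y_{z,i}&=x_{i,z}+\zeta_{z,i} &&\text{shuffler open to }H_a\cup\{i\},\quad i\in[n];\\
Y_{z,0}&=\zeta_{z,0}-\textstyle\sum_{i=1}^n\zeta_{z,i} &&\text{shuffler open to }H_a;\\
Y^{\rm loc}_{z,i}&=x_{i,z}+\zeta^{\rm loc}_{z,i} &&\text{shuffler open to }\{i\},\quad i\in[n].
\end{align*}

\paragraph{Analyzer.} For a set $T$ of $2k$ users, let $D^T$ be the data of the users outside $T$. Call key $a$ \emph{clean} for $T$ if $H_a\cap T=\emptyset$. For $z=(a,v)$, compute
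\[
\hat D^T_{a,v}=
\begin{cases}
Y_{z,0}+\sum_{i\in[n]\setminus T}Y_{z,i}&\text{if $a$ is clean},\\
\sum_{i\in[n]\setminus T}Y^{\rm loc}_{z,i}&\text{otherwise}.
\end{cases}
\]
This uses no shuffler open to $T$. For a clean key, when all users outside $T$ are honest, the noise is $\zeta_{z,0}-\sum_{i\in T}\zeta_{z,i}$. It is a sum of $K=4k+2$ independent $\mathrm{DLap}$ variables. Let $\xi\in\Z^m$ have independent coordinates with this law.

An \emph{$A$-estimator} of $q$, for $A\ge1$, is a function $g:\Z^m\to\R$ with $|g(y)-g(y')|\le A|y-y'|$. Its bias is $\mathrm{bias}(c)=|\E g(c+\xi)-q(c)|$. Given one, the analyzer computes
\[
\tilde Q_q^T=\sum_{a\text{ clean}}g(\hat D^T_a)+\sum_{a\text{ not clean}}q\big((\hat D^T_a)^+\big),
\]
where $y^+$ is the coordinatewise positive part.

\begin{lemma}\label{lem:protocol}
Fix at most $e^B$ grouped queries, each with an $A$-estimator, where $k\ln n\le B\le n$. The protocol has the following properties.
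\begin{itemize}
\item It is robustly private.
\item With probability $1-o(1)$, for all these queries and all $T$ containing the corrupted users,
\[
|\tilde Q_q^T-Q_q(D)|\le\sum_a\mathrm{bias}(D_a^T)+O(Ak^2\sqrt{nB}).
\]
\item Each user sends $O(kn\log(n/\delta))$ messages of $O(\log n)$ bits.
\end{itemize}
\end{lemma}
\begin{proof}
For privacy, omit at most $k$ users. Every committee keeps at least $k$ members. The remaining part of each $\zeta_{z,i}$ is thus a $\mathrm{DLap}$ variable plus independent noise, and shifting it by one changes its probabilities by a factor of at most $e^{\eps/6}$. Increasing $x_{i,z}$ by one is cancelled in all sums by decreasing $\zeta_{z,i}$, $\zeta_{z,0}$ and $\zeta_{z,i}^{\rm loc}$ by one. A change of input affects two tuples $z$, so the sums are $(\eps,0)$-DP. There are $O(n^2)$ sums. By Lemma~\ref{lem:ikos}, all messages can be simulated from them within total distance $\delta/(1+e^\eps)$. This gives $(\eps,\delta)$-DP.

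For utility, if $T$ contains the corrupted users then $\tilde Q^T_q$ is the same as in an honest execution. So we analyze an honest execution, for all $T$ at once. With probability $1-o(1)$, every $\zeta_{z,i}$ and $\zeta^{\rm loc}_{z,i}$ is $O(\log n)$, and every $\sum_i\zeta^{\rm loc}_{z,i}$ is $O(\sqrt{n\log n})$. Then each released sum is recovered correctly from its residue modulo $n^3$. At most $4k^2$ keys are not clean, and each contributes error $O(\sqrt{n\log n})$.

For fixed $T$ and $q$, the terms of the clean keys are independent. After centering, each has subexponential norm $O(Ak)$. By Bernstein's inequality, their sum is within $O(Ak\sqrt{nB})$ of its mean except with probability $2e^{-4B}$. There are at most $e^Bn^{2k}\le e^{3B}$ pairs $(q,T)$, so a union bound applies. Finally, $|Q_q(D^T)-Q_q(D)|\le2k$.

For communication, each user takes part in $O(kn)$ sums.
\end{proof}

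\subsection{Removing the Noise}\label{sec:deconv}

Put $s=\theta/(1-\theta)^2$, and write $\mathbf e_v$ for the $v$th unit vector. Define
\[
\mathcal T_v\psi(y)=\psi(y)-s\big(\psi(y+\mathbf e_v)-2\psi(y)+\psi(y-\mathbf e_v)\big),\qquad\mathcal T=\prod_{v=1}^m\mathcal T_v^K.
\]
In one dimension, direct substitution shows that $\mathcal T_v$ maps the mass function of $\mathrm{DLap}$ to the point mass at $0$. Summation by parts therefore gives
\begin{equation}\label{eq:invert}
\E\,(\mathcal T\psi)(c+\xi)=\psi(c)
\end{equation}
whenever $\psi$ grows at an exponential rate smaller than $\eps/6$. Applied directly to $q$, the operator $\mathcal T$ can amplify noise exponentially in $k$. So we first replace $q$ by a function that varies slowly. The approximation only needs to hold on nonnegative counts, and we exploit this by smoothing in the variables $\sqrt{c_v}$.

\begin{lemma}\label{lem:smooth}
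For every constant $0<\gamma\le1/8$ there is $\kappa_0\in(0,1]$ such that the following holds when $k\ge\ln n$ and $\kappa\le\kappa_0$. Every $q$ defining a grouped query has an $n^\gamma$-estimator with $\mathrm{bias}(c)=O(\kappa(1+|c|))$, uniformly in $q$. For $m=1$ and $q(c)=\mathbf 1[c>0]$, the bias can be made $O(e^{-\Omega(1/\kappa)})$.
\end{lemma}
\begin{proof}
We use parameters $W\ge1$ and $0<\tau\le1$, chosen in Step 4.

\emph{Step 1: approximate.} Fix a smooth $\chi$ supported in $[-1,1]$ with $\sum_{j\in\Z}\chi(x-j)=1$. Put
\[
\tilde q(x)=\sum_{c\in\Z^m}q(c^+)\prod_v\chi(x_v-c_v).
\]
This agrees with $q$ on $\N^m$. Its first and second derivatives are $O(1)$, because the $O(1)$ coefficients that matter near any point differ by $O(1)$. Let $h(u)=\tilde q(u_1^2,\dots,u_m^2)$. Then $|\partial_vh(u)|=O(|u_v|)$, and the second derivatives of $h$ are $O(1+|u|^2)$.

Fix an even kernel $\phi$ whose Fourier transform is smooth, takes values in $[0,1]$, is supported in $[-1,1]$, and equals $1$ on $[-\frac12,\frac12]$. Then $\int\phi=1$. By the Paley--Wiener theorem, $\phi$ is entire and $|\phi(x)|=O((1+|x|)^{-6}e^{|\operatorname{Im}x|})$. Define
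\[
F(u)=\int_{\R^m}h(y)\prod_vW\phi\big(W(u_v-y_v)\big)\,dy.
\]
This function is entire and even in each variable. So $F(u)=\psi(u_1^2,\dots,u_m^2)$ for an entire $\psi$ that is real on $\R^m$. In the Taylor expansion of $h$ around a real point $u$, the linear term integrates to zero. Hence
\begin{equation}\label{eq:approx}
|\psi(c)-q(c)|=O\big((1+|c|)/W^2\big)\qquad(c\in\N^m).
\end{equation}

For $q(c)=\mathbf 1[c>0]$, use instead $\tilde q(x)=1-\frac1{2\pi}\int_{-\pi}^{\pi}e^{-(1+\mathrm i\varphi)x}\,d\varphi$. It agrees with $q$ on $\N$ and has bounded first and second derivatives on $\R_+$. Now $1-h$ is an average of complex Gaussians, and its Fourier transform at frequency $f$ has modulus at most $\sqrt\pi\,e^{-f^2/(4+4\pi^2)}$. Smoothing changes only the frequencies $|f|>W/2$. So the bound in~\eqref{eq:approx} improves to $O(e^{-W^2/200})$.

\emph{Step 2: bound the growth.} Move a derivative onto $h$ in the integral for $F$. For complex $u$, this gives
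\[
|\partial_vF(u)|=O\Big((1+|u_v|)\,e^{W\sum_j|\operatorname{Im}u_j|}\Big).
\]
We have $(\partial_v\psi)(u_1^2,\dots,u_m^2)=\partial_vF(u)/(2u_v)$. This is $O(e^{W+W\sum_j|\operatorname{Im}u_j|})$, directly for $|u_v|\ge1$ and by the maximum principle for $|u_v|<1$.

Let $\mathrm{off}(x)$ be the distance from $x\in\mathbb C$ to $\R_+$. For $u=x+\mathrm iy$, the quantity $\mathrm{off}(u^2)$ is $2|xy|$ if $|x|\ge|y|$, and $x^2+y^2$ otherwise. In both cases it is at least $y^2$. Thus $W|\operatorname{Im}u|\le\tau\,\mathrm{off}(u^2)+W^2/(4\tau)$. For entire $f$, define
\[
\|f\|_\tau=\sup_{x\in\mathbb C^m}|f(x)|\,e^{-\tau\sum_j\mathrm{off}(x_j)}.
\]
We have shown that $\|\partial_v\psi\|_\tau=O(e^{W+mW^2/(4\tau)})$.

\emph{Step 3: invert.} Cauchy's estimate on a circle of radius $1/\tau$ gives $\|\partial_vf\|_\tau\le e\tau\|f\|_\tau$. A shift by at most $1$ in one coordinate multiplies the norm by at most $e$. The second difference of $f$ equals $\int_{-1}^1(1-|x|)\,\partial_v^2f(y+x\mathbf e_v)\,dx$. So $\mathcal T_v$ has operator norm at most $1+e^3s\tau^2$. Since $\mathcal T$ commutes with derivatives, $g_0=\mathcal T\psi$ satisfies
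\[
\|\partial_vg_0\|_\tau\le A_0=\exp\big(O(W^2/\tau+k\tau^2)\big).
\]
Define $g(y)=g_0(\max\{y,-R\})$, with the maximum taken coordinatewise. It is an $A$-estimator for $A=A_0e^{m\tau R}$.

\emph{Step 4: choose the parameters.} Fix $t_0=\min\{1,\eps/12\}$. The moment generating function of $\mathrm{DLap}$ is $e^{O(t^2)}$ for $|t|\le t_0$. Put $t=t_0\sqrt{\ln n/k}$. Then $\E e^{t|\xi|}\le n^{C_1}$ for a constant $C_1$. For a small constant $c_*\le1/4$, set
\[
R=2(C_1+3)(\ln n)/t,\qquad\tau=c_*t,\qquad W^2=c_*\tau\ln n=c_*^2t_0/\kappa.
\]
Each of $W^2/\tau$, $k\tau^2$ and $\tau R$ is $O(c_*\ln n)$. So $A\le n^\gamma$ for small $c_*$. Taking $\kappa_0=c_*^2t_0$ ensures $W\ge1$.

It remains to bound the bias caused by clipping. For $c\in\N^m$, the values $g(c+\xi)$ and $g_0(c+\xi)$ agree unless $|\xi|>R$. They always differ by at most $A_0|\xi|e^{\tau|\xi|}\le(4A_0/t)e^{t|\xi|/2}$. Their expectations therefore differ by at most
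\[
(4A_0/t)\,e^{-tR/2}\,\E e^{t|\xi|}\le(4A_0/t)\,n^{-3}\le n^{-2}.
\]
Combine this with~\eqref{eq:invert} and Step 1. The term $n^{-2}$ is absorbed in both cases, since $1/\kappa\le\ln n$.
\end{proof}

\begin{theorem}\label{thm:upper}
There are robustly private protocols, with $O(kn\log(n/\delta))$ messages per user, that achieve the following errors against $k$ attackers.
\begin{enumerate}
\item For every grouped query, $2^{O(k)}\sqrt{n\log n}$.
\item For every grouped query and every constant $\ell$, $\sqrt n\,(k\log n)^{O(\ell)}$ on datasets whose frequencies are at most $\ell$.
\item For $Q_{\rm dist}$ and $k\ge\ln n$, $O(n)\cdot e^{-\Omega(1/\kappa)}$.
\item For $Q_{\rm anon}$ and $k\ge\ln n$, $O(n\min\{\kappa,1\})$. The same bound then holds for all key-symmetric queries simultaneously.
\end{enumerate}
\end{theorem}
\begin{proof}
Privacy and communication follow from Lemma~\ref{lem:protocol}. In parts 1--3 we use that lemma with $B=k\ln n$ and apply Lemma~\ref{lem:decode} to the answers $\tilde Q_q^T$. In parts 3 and 4 we may assume $\kappa\le\kappa_0$, since a constant output has error $O(n)$.

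For part 1, apply $\mathcal T$ to $y\mapsto q(y^+)$. By~\eqref{eq:invert}, this is a $(1+4s)^{mK}$-estimator with no bias.

For part 2, let $\psi$ be the Newton polynomial of total degree at most $\ell$ that agrees with $q$ on $\{c\in\N^m:|c|\le\ell\}$. Differences of order above $\ell$ annihilate $\psi$. So $\mathcal T\psi$ has degree at most $\ell$ and coefficients of size $K^{O(\ell)}$. Clip its argument to $[-Ck\ln n,Ck\ln n]^m$. This gives a $(k\log n)^{O(\ell)}$-estimator. For $|c|\le\ell$, clipping occurs with probability $n^{-\Omega(C)}$. By the Cauchy--Schwarz inequality, the bias is at most $1/n$ for large $C$.

For part 3, users ignore their values, so $m=1$. Lemma~\ref{lem:smooth} with $\gamma=1/8$ gives error $O(ne^{-\Omega(1/\kappa)}+n^{3/4})$. Since $1/\kappa\le\ln n$, we have $n^{3/4}\le ne^{-1/(4\kappa)}$.

For part 4, we use a minimum-distance estimate~\cite{yatracos}. A dataset has $O(n^{m/(m+1)})$ different count vectors: this bounds both the number of vectors of norm at most $n^{1/(m+1)}$ and the number of keys of larger frequency. So there are $\exp(O(n^{m/(m+1)}\log n))$ datasets up to renaming keys.

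The quantity $\dis(D',D'')$ is an optimal transport cost between two collections of $n$ count vectors. By Kantorovich--Rubinstein duality, some grouped query satisfies $Q_q(D')-Q_q(D'')=\dis(D',D'')$. Let $\mathcal F$ contain one such $q$ for each pair of datasets up to renaming. Apply Lemma~\ref{lem:smooth} with $\gamma=1/(4m+4)$, and Lemma~\ref{lem:protocol} with $B=O(n^{m/(m+1)}\log n)$. For all $q\in\mathcal F$ and all $T$ containing the attackers, the error of $\tilde Q^T_q$ is at most
\[
\alpha=O(n\kappa)+n^{1-\gamma}\,\mathrm{polylog}(n)=O(n\kappa).
\]
Let $y_T$ be a dataset that minimizes $\max_{q\in\mathcal F}|Q_q(y_T)-\tilde Q_q^T|$. For these $T$, the query chosen for the pair $(y_T,D)$ shows that $\dis(y_T,D)\le2\alpha$. Lemma~\ref{lem:decode} completes the proof.
\end{proof}

\section{Application}

We now combine the two sides and apply them to relational queries.

\begin{corollary}[Dichotomy]\label{cor:dich}
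Fix $q$ independently of $n$, and suppose that the grouped query $Q_q$ is not union-preserving. Then:
\begin{itemize}
\item $\Err(Q_q,k)=\Omega(n)$ for $k\ge C\ln^3n$, where the constants depend on $q$ and $\eps$;
\item $\Err(Q_q,k)=o(n)$ for $k=o(\ln^3n)$.
\end{itemize}
\end{corollary}
\begin{proof}
Since $q$ is not linear, some $c$ has $q(c)\ne\sum_vc_vq(\mathbf e_v)$. Let $D$ consist of $\lfloor n/|c|\rfloor$ groups equal to $c$, completed by singleton groups. Then $|Q_q(D)-Q_q(D^\circ)|=\Omega(n)$. Theorem~\ref{thm:blind} with $\ell=|c|$ gives the first claim once $\kappa$ exceeds a constant. For the second, apply part 4 of Theorem~\ref{thm:upper} with $\max\{k,\lceil\ln n\rceil\}$ attackers.
\end{proof}

A union-preserving grouped query, by contrast, is a linear combination of $m$ bit counts. The framework of~\cite[Theorem~4.4 and Remark~1]{wang} answers it with error polynomial in $k$ and $\log(n/\delta)$.

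\paragraph{Projection.} The size of the projection onto the key is $Q_{\rm dist}$. For $k\ge C\log n$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give error $\Theta(n)e^{-\Theta(1/\kappa)}$. With $\log^3n$ attackers, shuffling has no asymptotic advantage over local-DP for this query.

\paragraph{Join.} Let the value say which of two tables a tuple belongs to. Their intersection size is given by $q(c)=\mathbf 1[c_1>0,\,c_2>0]$. Their join size, truncated at a constant frequency $\ell$ and scaled to sensitivity one, is given by $q(c)=\min\{c_1,\ell\}\min\{c_2,\ell\}/\ell$. Corollary~\ref{cor:dich} applies to both. If the schema guarantees constant frequencies, part 2 of Theorem~\ref{thm:upper} instead gives error $\tilde O(\sqrt n)$ against polylogarithmically many attackers. The two statements are consistent because the hard datasets of Theorem~\ref{thm:blind} place a small fraction of their tuples in large groups.

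\paragraph{OLAP queries.} The corollary also covers the number of groups with at least $\ell$ tuples, where $q(c)=\mathbf 1[|c|\ge\ell]$, and counts with a per-key contribution limit, where $q(c)=\min\{|c|,\ell\}$.

\section{Conclusion}

Among grouped queries, union preservation is exactly the condition under which one-round shuffle-DP can withstand every polylogarithmic number of poisoning users. All other grouped queries break down at $\Theta(\log^3n)$ attackers.

The results are asymptotic, and we have not optimized the constants. The lower bounds concern statistical privacy in one round, with a setup known to the analyzer. They do not cover interaction, shufflers that limit each user's traffic, or credentials hidden from the analyzer. Three questions remain. (i) What is the optimal error for distinct counting when $k=O(\log n)$, where we have only an upper bound? (ii) Our analyzer searches over all sets $T$, and for $Q_{\rm anon}$ over all datasets. Can the same errors be achieved in polynomial time? (iii) Does the threshold persist under computational DP?

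\begin{thebibliography}{99}\small
\bibitem{balcer} V.~Balcer, A.~Cheu, M.~Joseph, J.~Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.
\bibitem{bbgn} B.~Balle, J.~Bell, A.~Gasc\'on, K.~Nissim. Private summation in the multi-message shuffle model. CCS 2020.
\bibitem{begi} N.~Bitansky, S.~Erabelli, R.~Garg, Y.~Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint 2025/1442.
\bibitem{prochlo} A.~Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP 2017.
\bibitem{chen} L.~Chen, B.~Ghazi, R.~Kumar, P.~Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021.
\bibitem{csu} A.~Cheu, A.~Smith, J.~Ullman. Manipulation attacks in local differential privacy. IEEE S\&P 2021.
\bibitem{csuzz} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, M.~Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
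\bibitem{cu} A.~Cheu, J.~Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
\bibitem{cz} A.~Cheu, M.~Zhilyaev. Differentially private histograms in the shuffle model from fake users. IEEE S\&P 2022.
\bibitem{cr} D.~Coppersmith, T.~J.~Rivlin. The growth of polynomials bounded at equally spaced points. SIAM J. Math. Anal. 23(4), 1992.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{gkkm} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi. Anonymized histograms in intermediate privacy models. NeurIPS 2022.
\bibitem{ikos} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, A.~Sahai. Cryptography from anonymity. FOCS 2006.
\bibitem{li} X.~Li et al. Robust single-message shuffle differential privacy protocol for accurate distribution estimation. arXiv:2603.05073.
\bibitem{mmprtv} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, S.~Vadhan. The limits of two-party differential privacy. FOCS 2010.
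\bibitem{mnsz} E.~Mossel, J.~Niles-Weed, N.~Sun, I.~Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.
\bibitem{mse} T.~Murakami, Y.~Sei, R.~Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. arXiv:2504.07362.
\bibitem{rivlin} T.~J.~Rivlin. \emph{Chebyshev Polynomials}, 2nd edition. Wiley, 1990.
\bibitem{vv} G.~Valiant, P.~Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC 2011.
\bibitem{wang} S.~Wang, Q.~Luo, Y.~Hu, L.~Wang, Q.~Xu, C.~Yang, Z.~Qin, K.~Ren, W.~Dong. Defense against poisoning attacks under shuffle-DP. Proc. ACM Manag. Data 4(1), Article 24, 2026. arXiv:2605.00625.
\bibitem{wy} Y.~Wu, P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. 47(2), 2019.
\bibitem{yatracos} Y.~G.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist. 13(2), 1985.
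\end{thebibliography}

\end{document}
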